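# The Price of Almost Regularity in Fast Consensus over Sparse Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among simple directed graphs with $n$ vertices and $m$ arcs, a known almost regular graph has algebraic connectivity $\kappa=\lfloor m/(n-1)\rfloor$, and no graph reaches $\kappa+1$. This paper determines how much of the remaining unit can be recovered. The result holds up to an arbitrarily small error when $\kappa$ is a sufficiently large constant and $s=(\kappa+1)(n-1)-m$ is sufficiently large in terms of $\kappa$. With $\gamma=\kappa(1-\log s/\log n)$, the best graph gains $\min\{\gamma,1/2\}$, whereas the best almost regular graph gains $\min\{\pi\gamma/4,1/2\}$. An explicit formula covers in-degrees capped at any fixed multiple $C\ge1$ of $\kappa+1$. In this range almost regularity costs up to $1/2-\pi/8$, and for suitable $m$ every optimal graph has an in-degree exceeding any prescribed multiple of the average.

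## I. Introduction

Consider $n$ agents that seek agreement by running $\dot x=-Lx$ over a simple directed graph $\mathbb G$ [1]. The Laplacian $L$ has the in-degrees $d_1,\dots,d_n$ on its diagonal. Its off-diagonal entry $L_{ij}$ is $-1$ if $(j,i)$ is an arc and $0$ otherwise. Write its eigenvalues as $\lambda_1=0,\lambda_2,\dots,\lambda_n$. The rate of agreement is the *algebraic connectivity*
$$a(\mathbb G)=\min_{i\ge2}\operatorname{Re}\lambda_i .$$

Lu, Gamarra and Liu [2] studied the maximum of $a(\mathbb G)$ for given numbers of vertices and arcs, a problem also considered in [3]. Taking the trace gives $a(\mathbb G)\le m/(n-1)$. Call a graph *almost regular* if any two of its in-degrees differ by at most one. For every feasible $n$ and $m$, the construction in [2] gives an almost regular graph with $a(\mathbb G)=\lfloor m/(n-1)\rfloor$. Exhaustive searches reported there show that some small graphs do better, and that some small optimal graphs are not almost regular.

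For a related objective, almost regularity costs nothing. Lu, Urschel and Liu [4] proved the conjecture of Nishikawa and Motter [5] that the spectrum of this construction minimizes the normalized spread of the Laplacian eigenvalues. For algebraic connectivity, we know of no earlier work that determines the cost in large graphs.

This paper computes both the unrestricted optimum and the almost regular optimum, asymptotically, for large constant average degree. For each value of $\lfloor m/(n-1)\rfloor$, only a bounded number of arc counts just below the next multiple of $n-1$ are left out. The two gains over [2] differ by a factor of $\pi/4$ until the larger one reaches $1/2$.

The upper bounds use trace inequalities of the kind familiar from the nonnegative inverse eigenvalue problem [6], together with a theorem of De Angelis [7]. Kim, Ormes and Roush [9] characterized the nonzero spectra of primitive integer matrices, but our matching construction also needs sharp control of the matrix size. It borrows coefficient rounding from Fekete and Szegő [10], delay compensation from Manitius and Olbrot [11], prefix sums from Kogge and Stone [12], and a rank-one shift from Brauer [13].

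## II. Optimal Directed Graphs under In-Degree Constraints

Logarithms are natural. Set
$$\kappa=\Big\lfloor\frac m{n-1}\Big\rfloor,\qquad k=\kappa+1,\qquad s=k(n-1)-m,\qquad \gamma=\kappa\Big(1-\frac{\log s}{\log n}\Big).$$
Thus $1\le s\le n-1$ and $s=n^{1-\gamma/\kappa}$.

For $C\in[1,\infty]$, let $a_C(n,m)$ be the maximal algebraic connectivity among simple directed graphs with $n$ vertices, $m$ arcs and all in-degrees at most $Ck$. Let $a_{\rm reg}(n,m)$ be the maximum among almost regular graphs. These have in-degrees at most $k$, so [2] gives
$$\kappa\le a_{\rm reg}\le a_1\le a_C\le a_\infty<\kappa+1. \tag{1}$$
Define
$$\beta(C)=\sqrt{2C-1}\,\arctan\frac1{\sqrt{2C-1}},\qquad\beta(\infty)=1 .$$
This function increases strictly from $\beta(1)=\pi/4$ to $1$.

**Theorem 1.** *Let $C\in[1,\infty]$ and $\varepsilon>0$. For every sufficiently large $\kappa$ there is an $s_0$ such that, whenever $\lfloor m/(n-1)\rfloor=\kappa$ and $s\ge s_0$,*
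$$\Big|\,a_C(n,m)-\kappa-\min\{\beta(C)\gamma,\tfrac12\}\Big|\le\varepsilon .$$
*The estimate for $C=1$ also holds for $a_{\rm reg}(n,m)$.*

The difference between the cases $C=1$ and $C=\infty$ is largest at $\gamma=1/2$.

**Corollary 1.** *Let $\varepsilon>0$ and $1\le C<\infty$. Take $\kappa$ sufficiently large, then $n$ sufficiently large, and let $m=k(n-1)-\lceil n^{1-1/(2\kappa)}\rceil$. Then*
$$|a_{\rm reg}(n,m)-\kappa-\pi/8|\le\varepsilon,\qquad|a_\infty(n,m)-\kappa-1/2|\le\varepsilon,$$
*and every graph attaining $a_\infty(n,m)$ has an in-degree greater than $Ck$.*

For these arc counts the two bounds in [2] are $\kappa$ and $\kappa+1-o(1)$, so each is off by about one half.

Theorem 1 is proved in the next section. Its upper bounds come from the following result, which holds for every $\kappa\ge1$.

**Theorem 2.** *Fix $\kappa\ge1$ and $\theta\in(0,1)$. Let $\mathbb G$ have $n$ vertices and $k(n-1)-s$ arcs, where $s\ge1$, and suppose that $a(\mathbb G)\ge\kappa+\theta$.*

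*(a) We have $s\le2k\,n^{1-\theta/(\kappa+\theta)}$.*

*(b) If all in-degrees are at most a fixed integer $d\ge k$, then $s\le n^{1-\omega+o(1)}$ as $n\to\infty$, where*
$$\omega=\frac{\arctan(\theta/c)}{\arctan((\kappa+\theta)/c)},\qquad c=\sqrt{(\kappa+\theta)(2d-\kappa-\theta)} .$$

*(c) If $\theta>1/2$, then $s$ is bounded in terms of $\kappa$ and $\theta$.*

A cap on the in-degrees confines the spectrum to a disc. Part (b) exploits this with a test polynomial supplied by the next two lemmas.

**Lemma 1** (De Angelis [7]; see also [8]). *Let $p$ be a real polynomial of degree $N\ge1$ whose coefficients of $1,y,y^{N-1},y^N$ are positive. If $|p(y)|<p(|y|)$ for all complex $y\notin[0,\infty)$, then every sufficiently high power of $p$ has positive coefficients.*

**Lemma 2.** *Let $0<\alpha<\pi/2$, $0<\rho<1$, and*
$$F(y)=\exp\Big(\arctan\frac{y-\cos\alpha}{\sin\alpha}\Big),\qquad|y|<1 .$$
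*Then $|F(\rho y)|\le1$ when $|y|\le1$ and $\operatorname{Re}y\le\cos\alpha$. Moreover, $F(\rho y)$ is a uniform limit on $|y|\le1$ of polynomials satisfying the hypotheses of Lemma 1.*

**Proof of Lemma 2:** The identity $\operatorname{Re}\arctan x=\frac12\arg(1-|x|^2+2\mathrm i\operatorname{Re}x)$ gives
$$\log|F(y)|=\frac12\arg\Big(1+2e^{\mathrm i\alpha}\,\frac{\operatorname{Re}y-\cos\alpha}{1-|y|^2}\Big), \tag{2}$$
which proves the first claim.

For a real Laurent series $g=\sum g_jy^j$ and $y=|y|e^{\mathrm i\varphi}\notin[0,\infty)$, put
$$\mathcal Q_g(y)=\frac{g(|y|)^2-|g(y)|^2}{|y|-\operatorname{Re}y}=\sum_{i\ne j}g_ig_j|y|^{i+j-1}\,\frac{1-\cos(i-j)\varphi}{1-\cos\varphi}.$$
The last fraction lies in $[0,(i-j)^2]$.

Fix $1<r_1<r_2<1/\rho$. At fixed $|y|$, the right side of (2) has a positive derivative in $\operatorname{Re}y$. Hence, for $g(y)=F(\rho y)$, the function $\mathcal Q_g$ has a positive lower bound on $|y|\le r_2$. By absolute convergence, the same holds for every Taylor polynomial $p_0$ of $g$ of high enough degree. Such a $p_0$ is also positive on $[0,r_2]$, and its first two coefficients are positive.

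Let $p=p_0+(y/r_1)^N(1+y)$ with $N$ large. For $|y|\le r_2$, the triangle inequality gives $|p(y)|<p(|y|)$ off $[0,\infty)$. For $|y|\ge r_2$, write
$$p=(y/r_1)^N\tilde g,\qquad\tilde g=1+y+(r_1/y)^Np_0 .$$
Uniformly in this region, $\mathcal Q_{\tilde g}=2+O(N^2(r_1/r_2)^N)$ and $\tilde g(|y|)>0$, so the inequality holds there too. Finally, $p\to p_0$ on the closed unit disc as $N\to\infty$. ∎

**Proof of Theorem 2:** Since $\sum_i(k-d_i)=s+k$, at least $s/k$ vertices have in-degree at most $\kappa$. Since $-L$ has nonnegative off-diagonal entries,
$$\operatorname{tr}e^{-tL}\ge\sum_ie^{-td_i},\qquad t\ge0. \tag{3}$$

(a) By (3), $(s/k)e^{-\kappa t}\le1+ne^{-(\kappa+\theta)t}$. Take $t=\log n/(\kappa+\theta)$.

(b) Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=1-(\kappa+\theta)/d$. Then $d\sin\alpha=c$ and $\alpha/2=\arctan((\kappa+\theta)/c)$. The matrix $P=I-L/d$ is stochastic. Its eigenvalues other than $1$ therefore lie in
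$$\Omega=\{y:|y|\le1,\ \operatorname{Re}y\le\cos\alpha\}.$$
Given $\delta>0$, Lemma 2 with $\rho$ near $1$ provides a polynomial $p$ with
$$|p|\le e^\delta\ \text{ on }\Omega,\qquad p(1)\le e^{\alpha/2+\delta},\qquad p(1-\kappa/d)\ge e^{\omega\alpha/2-\delta}.$$
Let $l=\lceil2\log n/\alpha\rceil$. For large $n$, Lemma 1 shows that $p^l$ has positive coefficients. As $(P^j)_{ii}\ge(P_{ii})^j$,
$$\frac sk\,e^{l(\omega\alpha/2-\delta)}\le\operatorname{tr}p(P)^l\le e^{l\delta}\big(e^{l\alpha/2}+n\big).$$
Thus $s=O(n^{1-\omega+4\delta/\alpha})$, and $\delta$ is arbitrary.

(c) We use integrality as in Lück's approximation argument [14]. Let $\mu$ range over the nonzero numbers among $k-\lambda_2,\dots,k-\lambda_n$, and let $N$ be their count. Their real parts are at most $x=1-\theta<1/2$ and their sum is $s$, so $N\ge s$. Their product is a nonzero integer.

By (3) and Jensen's inequality, $\operatorname{tr}e^{t(kI-L)}\ge n$. Hence
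$$\sum_\mu(1-e^{t\mu})\le\min\{e^{kt}-1,\ 2Ne^{xt}\}.$$
Since $|2x-\mu|\ge|\mu|$, Frullani's integral gives
$$0<\log\frac1{2x}\le\frac1N\sum_\mu\log\Big|1-\frac\mu{2x}\Big|\le\int_0^\infty e^{-2xt}\min\Big\{\frac{e^{kt}-1}N,\,2e^{xt}\Big\}\frac{dt}t .$$
The right side tends to zero as $N\to\infty$, by dominated convergence. Thus $N$ is bounded, and so is $s$. ∎

## III. Almost Regular Graphs and Graphs with Hubs

A single construction matches the upper bounds for every cap.

**Theorem 3.** *Fix $1\le C<\infty$, $\gamma_0>0$ and $0<\theta<\min\{\beta(C)\gamma_0,1/2\}$. Take $\kappa$ sufficiently large and then $n$ sufficiently large. For every integer $1\le s\le n^{1-\gamma_0/\kappa}$, there is a simple directed graph with $n$ vertices, $k(n-1)-s$ arcs, all in-degrees in $[k-1,Ck]$, and algebraic connectivity greater than $\kappa+\theta$.*

For $C=1$ the graph is almost regular. We first deduce the main theorem.

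**Proof of Theorem 1:** Assume $\varepsilon<1/2$, and write $\beta=\beta(C)$ and $g=\min\{\beta\gamma,1/2\}$. We apply Theorems 2 and 3 only to the finitely many $\theta\in(0,1)$ that are multiples of $\varepsilon/3$. All thresholds can therefore be chosen uniformly. Note that $n>s\ge s_0$.

Suppose that $a_C>\kappa+g+\varepsilon$, and pick such a $\theta$ in $[g+2\varepsilon/3,g+\varepsilon]$. Theorem 2(c) forces $\theta\le1/2$, so $g=\beta\gamma$. With $d=\lfloor Ck\rfloor$, we have $\kappa\omega\to\theta/\beta$ as $\kappa\to\infty$. Hence Theorem 2(b), or Theorem 2(a) when $C=\infty$, gives $\beta\gamma\ge\theta-\varepsilon/3>g$. This is a contradiction.

If $g\le\varepsilon$, the lower bound follows from (1). Otherwise pick $\theta$ in $[g-\varepsilon,g-2\varepsilon/3]$ and apply Theorem 3 with $\gamma_0=(\theta+\varepsilon/3)/\beta\le\gamma$. When $C=\infty$, use a finite cap $C'$ with $\beta(C')\gamma_0>\theta$. ∎

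The idea behind Theorem 3 is that vertices of in-degree $k-1$ create slow modes, which negative feedback can speed up. A Laplacian has only one off-diagonal sign. However, subtracting the same row vector from every row does not change the action of a matrix on $\mathbb R^n/\operatorname{span}(\mathbf 1)$. This allows one negative signal shared by everyone. A subsystem can then obtain its own negated output as the sum of all other outputs minus the total. Forming these sums causes a delay, so we design an integer controller that tolerates the delay and is as small as possible.

**Conventions.** Fix
$$\theta<\theta_1<\theta_2<\min\{\beta(C)\gamma_0,1/2\}.$$
All statements below hold for $k$ sufficiently large and then $n$ sufficiently large. Constants in $O(\cdot)$ may depend on $k$ but not on $n$.

The symbol $\mathsf M$ denotes any quantity at most $n^{c/(k\log k)}$, with $c$ independent of both $k$ and $n$. It absorbs constants, fixed powers of $\log n$, and fixed powers of itself. Put
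$$d=\lfloor Ck\rfloor,\quad\Delta=d-k,\quad H=\lceil\log^4n\rceil,\quad b=1+\Delta H,\quad J=\Big\lceil\frac{4\log n}{\log k}\Big\rceil .$$
For a complex variable $z$, write
$$u=1/z,\qquad w=1-u,\qquad\zeta=1/(z+\Delta).$$

The controller is described by the following proposition.

**Proposition 1.** *There are $\gamma_1\in(0,\gamma_0)$ and $\eta\in(0,1)$, independent of $k$ and $n$, with the following property. For $S=\lceil n^{\gamma_1/k}\rceil$ and $r=bS$, there exist functions $\chi,\psi_0,\dots,\psi_r$ such that:*

*(i) The functions $\chi,\ w^b\psi_0,\ \psi_1,\dots,\psi_r$ belong to $\mathbb Z[u]$, have degrees at most $\mathsf M$, and have no zeros in $\operatorname{Re}z\ge1-\theta$.*

*(ii) For $|z|\ge k/2$, we have $|\chi|\le n^{O(1)}$, and every subproduct of $\psi_0\cdots\psi_r$ differs from $1$ by at most $n^{-2/\log k}$.*

*(iii) The product $\Phi=\chi\psi_0\cdots\psi_r$ satisfies $|\Phi-1|\le n^{-1-\eta/2}$ for $|z+\Delta|\ge d-1$.*

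With these parameters we will repeatedly use
$$S\mathsf M\le n^{\gamma_0/k}\le\min\{n^{\eta/4},\ n^{1/(2\log k)}\}. \tag{4}$$

The proof requires some notation. On the Riemann sphere, let
$$\mathcal K(t,\ell,\rho)=\{\operatorname{Re}z\ge1-t\}\cup\{|z+\ell|\ge\rho\}\cup\{\infty\},$$
and define
$$\mathcal K_0=\mathcal K(\theta,0,k/2),\qquad\mathcal U_0=\mathcal K(\theta_1,0,k/3),$$
$$\mathcal K_1=\mathcal K(\theta,\Delta,d-1),\qquad\mathcal U_1=\mathcal K(\theta_1,\Delta,d-2),\qquad\mathcal V=\mathcal K(\theta_2,\Delta,d-3).$$
In the $u$-plane, each $\mathcal K_j$ is compact, has connected complement, and lies in the interior of $\mathcal U_j$. Analytic on a closed set will mean analytic in a neighborhood of it. All analytic functions below commute with complex conjugation.

For $\operatorname{Re}z\ge1-\theta_2$ we have $|w|^2\le1-(1-2\theta_2)|u|^2$. We can therefore fix $q\ge1$, depending only on $\theta_2$, such that
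$$v=uw^q$$
has modulus at most $1/2$ in that half-plane. This is where $\theta<1/2$ is used. For $|z|\ge k/3$ we have $|v|\le4/k$. Thus
$$|v|\le\tfrac12\ \text{ and }\ |u|\le2\ \text{ on }\mathcal U_0,\qquad|v|^J\le n^{-3}\ \text{ for }|z|\ge k/3. \tag{5}$$

Call a function *integral of order $t$* if it agrees with some element of $\mathbb Z[u]$ modulo $v^t$, locally at both $z=\infty$ and $z=1$. Since $u+w=1$, the Chinese remainder theorem gives an equivalent condition: its first $t$ Taylor coefficients in $u$ at $\infty$, and its first $qt$ Taylor coefficients in $w$ at $1$, are integers.

Call $F$ *admissible* if $F(1)=F(\infty)=0$ and $e^F$ is integral of order $J$. Admissible functions form an additive group.

**Lemma 3.** *Let $j\in\{0,1\}$ and $Y\ge J$. If $F$ is analytic on $\mathcal U_j$, admissible and bounded by $Y$, then some $\phi\in\mathbb Z[u]$ of degree $O(Y)$ satisfies*
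$$\phi=e^F\big(1+O(|v|^J)\big)\quad\text{on }\mathcal K_j .$$
*In particular, $\phi$ has no zeros there.*

**Proof of Lemma 3:** Suppose that $e^F=g+v^tR$ with $g\in\mathbb Z[u]$ and $t\ge1$. For a real polynomial $p(u)$ of degree at most $q$,
$$e^{F+v^tp}\equiv g+v^t(R+gp)\pmod{v^{t+1}} .$$
The polynomial $g$ equals $1$ at $u=0$ and $u=1$, so it is a unit of $\mathbb Z[u]/(v)$. We may therefore choose the coefficients of $p$ in $[0,1)$ so that $R+gp$ is integral modulo $v$.

Do this for $t=J,\dots,T-1$, where $T=J+\lceil2Y\rceil$. By (5), we obtain $\tilde F=F+O(|v|^J)$ with
$$e^{\tilde F}=g+v^TR,\qquad g\in\mathbb Z[u],\quad\deg g<(q+1)T .$$
Up to sign, $R$ arises from $e^{\tilde F}$ by $(q+1)T$ divided differences at the interior points $u=0$ and $u=1$. By the maximum principle, each multiplies the supremum on $\mathcal U_j$ by $O(1)$. Hence $|R|\le e^{O(Y)}$.

We use the Bernstein–Walsh theorem [15] in the following form. If a compact set with connected complement lies in an open set, there are constants $c_0$ and $\rho_0<1$ such that every analytic function bounded by $1$ on the open set is within $c_0\rho_0^N$, on the compact set, of a polynomial of degree at most $N$.

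Thus $R$ is within $1$ on $\mathcal K_j$ of a polynomial in $u$ of degree $O(Y)$, which we may take to be real by symmetry. Expand it in the basis $v^tu^i$, with $t\ge0$ and $0\le i\le q$, and round the coefficients to integers. By (5), the result $R_1$ satisfies $R_1-R=O(1)$. Put $\phi=g+v^TR_1$. Then
$$|\phi-e^{\tilde F}|=O(|v|^T)=O(e^{-Y}|v|^J),$$
which proves the lemma. ∎

The constant $\beta(C)$ enters through the next lemma.

**Lemma 4.** *There are $\gamma_1\in(0,\gamma_0)$ and $\eta\in(0,1)$, independent of $k$ and $n$, and a function $E_1$ analytic on $\mathcal V\cup[0,1]$, with the following properties. We have $E_1(1)=1$ and $E_1\ge1$ on $[0,1]$, and $E_1'/E_1=O(\log n)$ in a fixed neighborhood of $[0,1]$. For $z\in\mathcal V$,*
$$|E_1(z)|\le\begin{cases}n^{\gamma_1/k}&\text{always},\\ n^{-\eta}&\text{if }|z|\ge k/4,\\ n^{-1-\eta}&\text{if }|z+\Delta|\ge d-3.\end{cases}$$

**Proof of Lemma 4:** For small $\delta>0$, let $\rho=\sqrt{2C-1-2\delta}$. The points $-\delta\pm\mathrm i\rho$ and $1-\delta$ lie on the circle $|x+C-1|=C-\delta$. The function
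$$f(x)=\frac\pi2-\arctan\frac\rho{x+\delta}$$
is analytic on the sphere off the chord joining $-\delta\pm\mathrm i\rho$. For real $x_0>-\delta$, we have $0<f'(x_0)\le1/\rho$. The set where $\operatorname{Re}f\le f(x_0)$ is the circular segment bounded by the chord and the arc through $x_0$. Consequently:

- $\operatorname{Re}f(x)\ge f(x_0)$ for $\operatorname{Re}x\ge x_0$, with equality only at $x_0$;
- $\operatorname{Re}f(x)\ge f(1-\delta)=\arctan(1/\rho)$ outside the circle.

Put
$$\nu=\frac{1+\delta}{f(1-\delta)-f(0)},\qquad E_1(z)=n^{\nu(f(1/k)-f(z/k))},\qquad\gamma_1=\frac{\theta_2\nu}\rho .$$
As $\delta\to0$, $\gamma_1\to\theta_2/\beta(C)<\gamma_0$. Fix $\delta$ so that $\gamma_1<\gamma_0$.

For $\operatorname{Re}z\ge1-\theta_2$, the first property with $x_0=(1-\theta_2)/k$ gives $|E_1|\le n^{\gamma_1/k}$.

If $|z+\Delta|\ge d-3$, then $z/k$ is outside the circle. Since $f(1/k)\to f(0)$, we get $|E_1|\le n^{-1-\delta/2}$.

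Finally, $\operatorname{Re}f-f(0)$ has a positive minimum on the compact set $\{\operatorname{Re}x\ge0,\ |x|\ge1/4\}\cup\{\infty\}$. This gives the middle bound for small $\eta$. The assertions about $[0,1]$ follow from the formula. ∎

**Proof of Proposition 1:** Let
$$E_0(z)=\Big(\frac{1+k/10}{z+k/10}\Big)^J .$$
Then $E_0(1)=1$, $E_0\ge1$ on $[0,1]$, and $E_0$ vanishes to order $J$ at $\infty$. On $\mathcal U_0\cup\mathcal V$, both $|E_0|$ and $\max\{1,|w|\}^{qJ}$ are at most $\mathsf M$. Also $|E_0|\le2^{-J}$ for $|z|\ge k/3$, and $|w|^{\pm qJ}\le\mathsf M$ for $|z|\ge k/4$.

Let $F$ and $E$ be analytic at $1$, with $E(1)=1$. There is a polynomial
$$W=\sum_{i<qJ}c_iw^i,\qquad c_0=-F(1),\qquad 0\le c_i<1\ \ (i\ge1),$$
such that the first $qJ$ coefficients of $e^{F+EW}$ in $w$ are integers. Indeed, $c_i$ shifts the $i$th coefficient by $c_i$ and leaves the earlier ones unchanged. Call $W$ the *correction of $F$ along $E$*. It is zero if $F$ is admissible. If $F(1)=O(\log n)$, then $|W|\le\mathsf M$ on $\mathcal U_0\cup\mathcal V$.

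*Step 1: two admissible functions.* For $E=E_0$ on $\mathcal U_0$, and for $E=E_0E_1$ on $\mathcal V$, define the analytic function
$$I_E(z)=\int_0^1\frac{E(z)/E(x)-1}{z-x}\,dx .$$
The integrand is $O(\log n)$ when $|z-x|\le1/\log n$, and is at most $(1+|E(z)|)\log n$ in modulus otherwise. Hence $|I_E|\le O(\log n)(1+|E|)$.

Let $W_E$ be the correction of $I_E$ along $E$, and put $P_E=I_E+EW_E$. Off $[0,1]$,
$$P_E=\log w+\Lambda_E,\qquad\Lambda_E=E\Big(W_E+\int_0^1\frac{dx}{E(x)(z-x)}\Big). \tag{6}$$
Here $|\Lambda_E|\le\mathsf M|E|$ for $|z|\ge k/4$. In particular, $e^{P_E}\equiv1-u$ modulo $u^J$ at $\infty$, so $P_E$ is admissible.

Write $P_0,\Lambda_0$ when $E=E_0$, and $P,\Lambda$ when $E=E_0E_1$. Then $|P_0|\le\mathsf M$ on $\mathcal U_0$ and $|P|\le S\mathsf M$ on $\mathcal V$.

*Step 2: splitting their difference.* The boundary of $\mathcal V\cap\{|z|\ge k/4\}$ is a Jordan curve, which we orient counterclockwise. It consists of an arc $\Gamma_1$ of the circle $|z|=k/4$ and a part $\Gamma_2$ of $\partial\mathcal V$.

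Put $\Xi=E_0w^{qJ}$. On and outside the curve, $\Lambda/\Xi$ is analytic and bounded by $\mathsf Mn^{-\eta}$. On $\mathcal U_1$, define
$$G_2(z)=\frac{\Xi(z)}{2\pi\mathrm i}\int_{\Gamma_2}\frac{\Lambda(t)}{\Xi(t)}\,\frac{dt}{z-t},\qquad G_1=P-P_0-G_2 .$$
Then $|G_2|\le\mathsf Mn^{-\eta}$. Since $G_2$ is divisible by $v^J$ at $1$ and $\infty$, both $bG_2$ and $G_1$ are admissible.

For $z\in\mathcal U_1$ with $|z|\ge k/3$, Cauchy's formula and (6) give
$$G_1(z)=-\Lambda_0(z)+\Xi(z)\Big(\frac\Lambda\Xi(\infty)+\frac1{2\pi\mathrm i}\int_{\Gamma_1}\frac{\Lambda(t)}{\Xi(t)}\,\frac{dt}{z-t}\Big).$$
This formula extends $G_1$ analytically to $\mathcal U_0$. We have $|G_1|\le S\mathsf M$ on $\mathcal U_0$, and $|G_1|\le\mathsf M|E_0|$ for $|z|\ge k/3$.

*Step 3: integer factors.* For $0\le i\le S$, let $W_i$ be the correction of $iG_1/S$ along $E_0$. Then $iG_1/S+E_0W_i$ is admissible, and $W_0=W_S=0$. Hence the differences
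$$F_i=G_1/S+E_0(W_i-W_{i-1}),\qquad1\le i\le S,$$
are admissible and sum to $G_1$. They are bounded by $\mathsf M$ on $\mathcal U_0$, and by $\mathsf M2^{-J}$ for $|z|\ge k/3$.

Apply Lemma 3 with $j=0$ to $P_0,F_1,\dots,F_S$, obtaining $\phi_0,\phi_1,\dots,\phi_S$. Apply it with $j=1$ and $Y=J$ to $bG_2$, obtaining $\chi$. Let $\psi_0=(\phi_0/w)^b$, and let $\psi_1,\dots,\psi_r$ list each of $\phi_1,\dots,\phi_S$ exactly $b$ times. This proves (i).

The polynomial $\chi$ has degree $O(\log n)$ and is $O(1)$ for $|z|\ge2d$. Cauchy's estimates give $|\chi|\le n^{O(1)}$ for $|z|\ge k/2$. In that region, $\phi_0/w$ and $\phi_1,\dots,\phi_S$ each differ from $1$ by at most $\mathsf M2^{-J}$. Since $2^{-J}\le n^{-2.7/\log k}$, (4) proves (ii).

For $|z+\Delta|\ge d-1$, (5) gives
$$\Phi=e^{b(G_2+\Lambda_0+G_1)}\big(1+O(n^{-2})\big)=e^{b\Lambda}\big(1+O(n^{-2})\big).$$
There $|b\Lambda|\le\mathsf Mn^{-1-\eta}$, which proves (iii). ∎

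The polynomial $w^b\Phi$ may have very long coefficients. Its factorization nevertheless allows us to implement it with only $S\mathsf M$ nodes.

A *network* is an acyclic directed graph with nonzero integer arc weights and a distinguished source. The source has no incoming arcs and carries the signal $1$. Every other node is *slow*, *plain* or a *hub*, with *leak* $\ell=-1$, $0$ or $\Delta$, respectively. Its signal is the weighted sum of its incoming signals divided by $z+\ell$. We require that:

- the absolute weights entering a node sum to at most $k-1+\ell$;
- the slow nodes form a path from the source and receive no other arcs;
- all arcs leaving the source or a slow node have weight $1$.

**Proposition 2.** *Let $h=\lceil\log n/\log(d-1)\rceil$. There is a network with at most $S\mathsf M$ nodes, of which exactly $b$ are slow and $O(\log^3n)$ are hubs, in which some hub carries the signal $\zeta^{-h-1}(1-\Phi)$.*

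The network is assembled from one kind of component.

**Lemma 5.** *Let $\ell\in\{0,\Delta\}$, $B=k-1+\ell$ and $\xi=1/(z+\ell)$. Let $y_1,\dots,y_t$ be signals of a network, and let $p_i=\sum_{j=1}^Dp_{ij}\xi^j$ have integer coefficients with*
$$|p_{ij}|\le B^{j-2}/(tD^2).$$
*Adding $O(tD^3)$ nodes of leak $\ell$ makes every partial sum of $p_1y_1+\dots+p_ty_t$ a signal. Each $y_i$ may itself be an earlier partial sum.*

**Proof of Lemma 5:** Let $g=\lceil\log_B(tD^2)\rceil$, so that $|p_{ij}|<B^{j-g-1}$. Expand $p_{ij}$ in base $B$ as a sum of terms $\pm cB^e$, with $0<c<B$ and $0\le e\le j-g-2$.

For each term, attach to the node carrying $y_i$ a path of $j-g$ new nodes. Give its first arc weight $1$, its second weight $\pm c$, the next $e$ weight $B$, and the rest weight $1$. Its end carries $\pm cB^e\xi^{j-g}y_i$.

There are at most $tD^2\le B^g$ path ends. List them in order of $i$ as layer $0$, and add $g$ further layers of the same length. Node $x$ of layer $e$ receives unit arcs from those nodes
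$$x,\quad x-B^{e-1},\quad\dots,\quad x-(B-1)B^{e-1}$$
of layer $e-1$ whose indices are positive. Node $x$ of layer $g$ then carries $\xi^g$ times the sum of the first $x$ ends. It depends on no later end, so using earlier partial sums as inputs creates no cycle. An empty sum is carried by an isolated node. ∎

**Proof of Proposition 2:** Choose an integer $D\le\mathsf M$ exceeding $kb+\log^2n$ and all degrees in Proposition 1(i). Start with two unit-weight paths from the source. A slow path carries $(z-1)^{-i}$ for $1\le i\le b$, and a plain path carries $u^j$ for $1\le j\le D$.

We need the following expansion. Suppose that $D'\ge D$, $g(\infty)=0$, $z^{D'}(z-1)^bg\in\mathbb Z[z]$, and $|g|\le Y$ on $|z|=k/2$. Polynomial division gives
$$g=\sum_{j=1}^{D'}p_ju^j+\sum_{i=1}^bp_i'\,u^{D'}(z-1)^{-i} \tag{7}$$
with integer coefficients. The second sum is absent if $g\in\mathbb Z[u]$. Integrating $gz^{j-1}$ and $gz^{D'}(z-1)^{i-1}$ around the circle gives
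$$|p_j|\le Y(k/2)^j,\qquad|p_i'|\le Y(k/2)^{D'}k^b .$$
Since $D'\ge kb$, every coefficient attached to a power $u^j$ in (7) has modulus at most $Y(k-1)^j$.

*Step 1: partial products.* Put $\Pi_i=\psi_0\cdots\psi_i$ and $\Pi_{-1}=1$. Then
$$\Pi_t-1=(\psi_0-1)+\sum_{i=1}^t\big[(\psi_i-1)\cdot1+(\psi_i-1)(\Pi_{i-1}-1)\big].$$
Expand each $\psi_i-1$ by (7), with $Y=n^{-2/\log k}$. By (4), Lemma 5 makes all the $\Pi_t-1$ signals, using $S\mathsf M$ plain nodes.

*Step 2: extracting a delay.* For an integer $1\le l\le D$ to be chosen, let
$$Q_r=(z+\Delta)^lz^D\chi\in\mathbb Z[z].$$
For $i=r,\dots,0$, write $Q_i\psi_i=Q_{i-1}+\sigma_i$, with $Q_{i-1}\in\mathbb Z[z]$ and $\sigma_i(\infty)=0$. For $i\ge1$, $\sigma_i$ is an integer polynomial in $u$ of degree at most $D$. Telescoping gives
$$(z+\Delta)^l\Phi=u^DQ_{-1}+\sum_{i=0}^ru^D\sigma_i\Pi_{i-1}. \tag{8}$$
Each $Q_{i-1}$ is the polynomial part of $Q_r\psi_r\cdots\psi_i$. Proposition 1(ii) and Cauchy's estimates therefore give
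$$|u^DQ_{i-1}|,\ |u^D\sigma_i|\le(d-k/2)^ln^c\qquad\text{on }|z|=k/2,$$
with $c$ independent of $l$ and $n$. Choose $l=O(\log n)$ so that this bound is at most $A/n$, where $A=\lfloor(d-1)^l/n^2\rfloor\ge1$.

Separating the polynomial part in (8) yields
$$\Phi-1=\sum_{j=1}^la_j\zeta^j+\zeta^lX,\qquad X(\infty)=0 .$$
The $a_j$ are integers, and they are Taylor coefficients of $\Phi$ in $\zeta$. Proposition 1(iii) gives $|a_j|\le(d-1)^jn^{-1-\eta/2}$.

By (7) and (8), $X$ is a sum of at most $S\mathsf M$ terms $p\,u^jy$. Here $y$ is an existing signal, $1\le j\le2D$, and $p$ is an integer with $|p|\le A(k-1)^j/n$. For each $j\le D$ there is only one term, and it has $y=1$.

*Step 3: using few hubs.* Divide each $p$ by $A$, rounding toward zero:
$$p=Ap'+p'',\qquad|p'|\le(k-1)^j/n,\qquad|p''|<A .$$
Let $j_0=O(\log n)$ be least with $(k-1)^{j_0}\ge An$. For $j\ge j_0$ we also have $|p''|\le(k-1)^j/n$. With $S\mathsf M$ more plain nodes, Lemma 5 produces the signals
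$$X'=\sum p'u^jy,\qquad X''=\sum_{j\ge j_0}p''u^jy .$$
Since $j_0\le D$,
$$\Phi-1=\sum_{j=1}^la_j\zeta^j+A\zeta^lX'+\zeta^lX''+\sum_{j<j_0}p_j''\zeta^lu^j .$$
This is a combination of $O(\log n)$ signals with integer polynomials in $\zeta$ of degree at most $l$. Every coefficient of $\zeta^j$ has modulus at most
$$(d-1)^jn^{-1-\eta/2}\le(d-1)^{j-h-1}\,d^2n^{-\eta/2}.$$
In particular, the coefficients with $j\le h+1$ vanish. After multiplication by $-\zeta^{-h-1}$, Lemma 5 applies with $\ell=\Delta$. There are only $O(\log n)$ nonzero coefficients, so its construction uses $O(\log^2n)$ paths. Each path accounts for at most $l$ nodes, giving $O(\log^3n)$ hubs. ∎

We can now describe the graph.

*Algorithm 1:* Start with the network of Proposition 2.

1. *Remove signs.* Replace each plain node or hub $x$ by two nodes $x^+$ and $x^-$. The source and the slow nodes have only a $+$ version. Replace an arc $x\to y$ of weight $p$ by arcs of weight $|p|$, joining equal signs if $p>0$ and opposite signs if $p<0$. The old signal of $x$ is the signal of $x^+$ minus that of $x^-$.

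2. *Remove weights.* Replace each plain node or hub by $d$ twins with identical incoming arcs. Replace an arc of weight $p$ by unit arcs from $p$ distinct twins of its tail. Signals are unchanged.

3. *Form sums.* Take $N=s+\Delta$ copies of the result, and let $y_i^+,y_i^-$ be the two output signals of copy $i$. Using paths, and layers as in Lemma 5, add $3hN$ hubs so that some of them carry
$$\zeta^hy_i^+,\qquad\zeta^h\sum_{j\le i}y_j^-,\qquad\zeta^h\sum_{j\ge i}y_j^-\qquad(1\le i\le N).$$
Add a twin $\iota$ of a hub carrying $\zeta^h\sum_jy_j^-$.

4. *Close the loops.* Make the source of copy $i$ a hub. Give it unit arcs from the nodes carrying $\zeta^hy_i^+$, $\zeta^h\sum_{j<i}y_j^-$ and $\zeta^h\sum_{j>i}y_j^-$, omitting empty sums. Give it an arc of weight $-1$ from $\iota$. Add isolated hubs until there are $NH+1$ hubs.

5. *Form a matrix.* Let $Z_{xx}$ be minus the leak of $x$, and let $Z_{xy}$ be the weight of the arc $y\to x$. The row sums of $Z$ lie in $[-\Delta,k-1]$. Enlarge $Z$ to order $n$ with zero rows and columns. Choose disjoint sets $U_0$ and $U_1$ of new indices, of sizes $k-1$ and $\Delta$. Make every old row sum to zero by placing entries $-1$ in columns of $U_0$ or entries $+1$ in columns of $U_1$.

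6. *Output.* With $U=U_0\cup\{\iota\}$ and $\mathbf 1_U$ its indicator vector, return
$$L=kI-Z-\mathbf 1\mathbf 1_U^{\top}.\qquad\Box$$

**Proof of Theorem 3:** The algorithm needs at most $sS\mathsf M$ indices. By (4), this is at most $n^{1-\gamma_0/\kappa+\gamma_0/k}\le n$. In particular, $N\le n\le(d-1)^h$, so the layers in step 3 suffice. Before isolated hubs are added there are $O(N\log^3n)$ hubs, so step 4 is also feasible.

The off-diagonal entries of $Z$ lie in $\{0,-1\}$ in the columns of $U$ and in $\{0,1\}$ elsewhere. Hence those of $L$ lie in $\{0,-1\}$. Since $Z\mathbf 1=0$ and $|U|=k$, we have $L\mathbf 1=0$. Thus $L$ is the Laplacian of a simple directed graph. No slow node belongs to $U$, so its in-degrees lie in $[k-1,d]$. Moreover,
$$\operatorname{tr}Z=Nb-\Delta(NH+1)=N-\Delta=s .$$
The number of arcs is therefore $\operatorname{tr}L=k(n-1)-s$.

It remains to locate the spectrum. The enlargement in step 5 adds only zero eigenvalues, because the new rows are zero. Consider $Z$ before the enlargement. Deleting the $N$ sources leaves an acyclic graph. If the sources carry arbitrary signals $x_1,\dots,x_N$, the signal returned to source $i$ is
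$$\zeta^{h+1}\Big(y_i^++\sum_{j\ne i}y_j^--\sum_jy_j^-\Big)=\zeta^{h+1}(y_i^+-y_i^-)=(1-\Phi)x_i .$$
Taking the Schur complement onto the sources gives
$$\det(zI-Z)=\Phi^N\prod_x(z-Z_{xx})=z^{e_1}(z+\Delta)^{e_2}\big(w^b\Phi\big)^N$$
for some integers $e_1,e_2\ge0$. By Proposition 1(i), every eigenvalue of $Z$ has real part less than $1-\theta$.

On $\mathbb R^n/\operatorname{span}(\mathbf 1)$, the matrices $L$ and $kI-Z$ induce the same map. Hence $\lambda_2,\dots,\lambda_n$ all have real part greater than $k-(1-\theta)=\kappa+\theta$. ∎

## IV. Conclusion

For large constant $\kappa$ and large $s$, this paper has determined asymptotically how far the construction of [2] can be improved. Almost regular graphs gain $\min\{\pi\gamma/4,1/2\}$, and unrestricted graphs gain $\min\{\gamma,1/2\}$. Equalizing in-degrees, which costs nothing for the normalized eigenvalue spread [4], can thus cost a constant amount of algebraic connectivity. For $0<\gamma\le1/2$, no fixed ratio between the largest and the average in-degree removes the loss entirely.

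The thresholds on $\kappa$ and $s$ have not been made explicit, and the construction is not intended for networks of practical size. Theorem 2 holds for every $\kappa\ge1$, but we have shown it to be sharp only as $\kappa\to\infty$. The cost of almost regularity for small $\kappa$, for bounded $s$, and for $\kappa$ growing quickly with $n$ is not determined here.
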